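\documentclass[oribibl]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\enc}{\operatorname{enc}}
\newcommand{\supp}{\operatorname{supp}}

\title{On the Limits of Correcting Inputs: Inverse Matroid Parity Has No Concise Formulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In inverse optimization with a margin, the weights of an instance are changed as little as possible so that a prescribed solution beats all others by a given amount. Daum\'e, Khuller, Purohit and Sanders wrote this task as a quadratic program of polynomial size for matroid intersection and bipartite matching, and the same can be done for general matching. We prove that it cannot be done for linear matroid parity, the polynomial-time solvable common generalization of matching and linear matroid intersection. Over every field we construct instances with $N$ lines for which every linear formulation needs $2^{\Omega(N)}$ constraints, even for margin zero. This is optimal up to the constant in the exponent. For binary matroids we show that semidefinite formulations need size $2^{\Omega((N/\log^2N)^{1/3})}$. As an application, we find a sharp threshold for large margin learning over matroid intersection. If every wrong output costs $1$, except that making two specified mistakes together costs $\gamma$, then concise formulations exist for $1\le\gamma\le2$, and exponential size is necessary for every $\gamma>2$.
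\end{abstract}

\section{Introduction}

Describing the weights under which one given solution is optimal can be far easier than describing all solutions. Inverse optimization relies on this fact. Once those weights are described by a few linear constraints, a quadratic programming solver can find the ones closest to the input.

Matroids give a simple example. A basis is optimal if no single exchange improves it, so one inequality per pair of elements is enough. Yet the convex hull of all bases may need exponentially many inequalities, however many auxiliary variables are used \cite{rothvoss13}. Perfect matchings behave in the same way: their polytope needs exponentially many inequalities \cite{rothvoss17}, while the optimality of a given matching can be expressed with polynomially many \cite{ve}.

Such descriptions matter in \emph{structured prediction}. There the weights are linear functions of a parameter vector, and each training example asks that the correct output beat every other output by a margin. Daum\'e, Khuller, Purohit and Sanders \cite{dkps} showed how to impose this requirement exactly, with polynomially many constraints, for several problems. The most general of them is matroid intersection. It is natural to ask how far this approach reaches. The next candidate is \emph{linear matroid parity}, which unifies matching with linear matroid intersection and can be solved in polynomial time, also with weights \cite{lovasz,ik}.

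In this paper we show that the approach fails for linear matroid parity, although it succeeds for both of the problems that it unifies. Semidefinite constraints do not repair it. It also fails for matroid intersection itself after a small change in the loss function.

\subsection{Related Work}

For background on inverse optimization see \cite{ao,heuberger}. Taskar et al.\ \cite{taskar} used concise optimality conditions for large margin learning with losses that decompose over the elements. Daum\'e et al.\ \cite{dkps} treated a constant margin, which corresponds to the zero/one loss.

For margin zero, the admissible weights form the polar of the \emph{radial cone} of the solution polytope at the given vertex. Ventura and Eisenbrand \cite{ve} gave formulations of size $O(n^3)$ for the radial cones of perfect matchings on $n$ vertices. Oki \cite{oki} recently used concise formulations of the radial cones of matroid intersection to obtain an algorithm in a weak oracle model. The closest negative result is that of Walter and Weltge \cite{ww}, who proved that the radial cones of the odd-cut polyhedron of $K_n$ need size $2^{\Omega(n)}$. Their proof reduces to Rothvo\ss's theorem \cite{rothvoss17} by blocking duality. We know of no earlier superpolynomial bound for the radial cones of linear matroid parity.

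Much more is known about whole polytopes. G\"o\"os, Jain and Watson \cite{gjw} proved the bound $2^{\Omega(N/\log N)}$ for explicit polytopes of dimension $N$. Pelleriti and Pokutta \cite{pp} obtained $2^{\Omega(N)}$ for stable sets and $2^{N/\log^{O(1)}N}$ for explicit matroids, for both linear and semidefinite formulations. Their Section~1.5 also describes exponential or nearly exponential semidefinite bounds from 2026, by Kothari and Lin for constraint satisfaction and by OpenAI for perfect matching. The bounds for matroids and matchings do not give ours, because all radial cones of those polytopes have concise formulations.

\subsection{Contribution and Techniques}

We prove three lower bounds for explicit instances with $N$ lines or elements.
\begin{enumerate}
\item[(i)] Over every field and for every margin $\delta\ge0$, linear formulations of inverse matroid parity need size $2^{\Omega(N)}$ (Theorem~\ref{thm:lp}).
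\item[(ii)] For binary matroids, semidefinite formulations need size $2^{\Omega((N/\log^2N)^{1/3})}$ (Theorem~\ref{thm:sdp}).
\item[(iii)] For matroid intersection with a loss taking the values $1$ and $\gamma$, the size jumps from polynomial to $2^{\Omega(N)}$ when $\gamma$ exceeds $2$ (Theorem~\ref{thm:loss}).
\end{enumerate}

The difficulty is to place a hard problem next to a single vertex. We construct instances in which every solution other than the given one contains a special line. These solutions can simulate a sequence of linear assignments, each chosen from a list. The resulting slack matrix counts, up to subtracting one, the conflicts between a partial input on which the output is always zero and a full input on which it is not. In other words, it counts the answers in a hazard-free Karchmer--Wigderson game \cite{iks}; for the ordinary game this link to extended formulations is from \cite{hrubes,gjw}. We then design quadratic functions in which a unit of value can be carried along an edge of an expander through a chain of conflict-free pairs.

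For (i), we show that a small factorization hardly notices such a move, and derive a contradiction on sixteen vertices. Information-theoretic bounds on nonnegative rank go back to \cite{bm,bp}, and comparing inputs with different numbers of violations follows \cite{rothvoss17,gjw}. For (ii), we combine Grigoriev's functional \cite{grigoriev} with the principle that noise makes semidefinite factors close to low-degree sums of squares. That principle is due to Kothari and Lin and is developed in \cite{pp}; we prove the weak form of it that we need.

Section~\ref{sec:problem} gives the definitions. Section~\ref{sec:matching} treats general matchings. Sections~\ref{sec:parity} and~\ref{sec:sdp} prove (i) and (ii), and Section~\ref{sec:loss} contains the application (iii).

\section{Problem Description}
\label{sec:problem}

Let $\mathcal F$ be a family of equally large subsets of an $N$-element set, and let $B\in\mathcal F$. We write $\chi^e$ for the unit vector of an element $e$.

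\begin{definition}[$\delta$-Margin Inverse Optimization \cite{dkps}]
For $\delta\ge0$ let
\[W_\delta=\{w\in\R^N : w(B)\ge w(B')+\delta\text{ for all }B'\in\mathcal F\setminus\{B\}\}.\]
Given $w$, the task is to find $w'\in W_\delta$ minimizing $\|w'-w\|_2$.
\end{definition}

\begin{definition}[Formulation]
A \emph{linear formulation} of size $r$ of a set $W\subseteq\R^N$ is a system of $r$ linear inequalities and any number of linear equations, in $w'$ and any number of auxiliary variables, whose solution set projects onto $W$. In a \emph{semidefinite formulation} of size $r$, the inequalities are replaced by a linear matrix inequality of order $r$. Formulations of size polynomial in $N$ are \emph{concise}.
\end{definition}

A formulation may depend in any way on $\mathcal F$, $B$ and $\delta$. As in \cite{dkps}, the input weights enter only through the objective. Our bounds therefore hold for every choice of norm.

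\begin{definition}[Linear Matroid Parity]
An instance consists of $N$ pairs of vectors, called \emph{lines}, in a vector space over a field $\F$. A \emph{parity basis} is a set of lines whose vectors together form a basis of the space. The family $\mathcal F$ consists of all parity bases.
\end{definition}

The \emph{nonnegative rank} of a matrix $S$ is the least $r$ for which $S(\alpha,\beta)=\sum_{\rho=1}^r\varphi_\rho(\alpha)\psi_\rho(\beta)$ with $\varphi_\rho,\psi_\rho\ge0$. Its \emph{psd rank} is the least $r$ for which $S(\alpha,\beta)=\tr(P(\alpha)Q(\beta))$ with real positive semidefinite (psd) matrices of order $r$. We use the following standard fact.

\begin{lemma}[Factorization \cite{yannakakis,gpt,bpz}]
\label{lem:factor}
Let $w_\alpha$ be points of $W$, and let $h_\beta$ be affine functions that are nonnegative on $W$. If $W$ has a linear (semidefinite) formulation of size $r$, then the matrix $(h_\beta(w_\alpha))$ has nonnegative rank (psd rank) at most $r+1$.
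\end{lemma}

\section{Perfect Matchings in General Graphs}
\label{sec:matching}

We begin with an elementary observation: the margin alone never causes an exponential blow-up.

\begin{proposition}
\label{prop:margin}
We have $w\in W_\delta$ if and only if $w-\delta\chi^e\in W_0$ for every $e\in B$.
\end{proposition}
\begin{proof}
The condition for $e$ says that $w(B)-w(B')\ge\delta$ when $e\notin B'$, and that $w(B)-w(B')\ge0$ when $e\in B'$. Every $B'\ne B$ misses some $e\in B$. \qed
\end{proof}

For perfect matchings in an $n$-vertex graph, \cite{ve} and linear programming duality give a formulation of $W_0$ of size $O(n^3)$. Hence $W_\delta$ has one of size $O(n^4)$.

For linear matroid parity over a fixed finite field or over the rationals, Proposition~\ref{prop:margin} and the algorithm of \cite{ik} give a polynomial-time separation routine for $W_\delta$. The ellipsoid method thus applies, and the bounds below concern formulations only.

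\section{Linear Matroid Parity}
\label{sec:parity}

\begin{theorem}
\label{thm:lp}
There is an absolute constant $c>0$ such that, for every field $\F$ and infinitely many $N$, there is an explicit instance of linear matroid parity over $\F$ with $N$ lines and a parity basis $B$ with the following property. For every $\delta\ge0$, every linear formulation of $W_\delta$ has size at least $2^{cN}$.
\end{theorem}

One inequality per parity basis gives the upper bound $2^N$.

\subsection{Encoding a computation next to one basis}

\begin{definition}[Linear Test]
A \emph{linear test} over $\F$ has variables $x_1,\dots,x_k$ with finite domains $\Sigma_1,\dots,\Sigma_k$, a linear form $L_{j,\sigma}$ in $R_0,\dots,R_{j-1}$ for each $j$ and $\sigma\in\Sigma_j$, and an output form $L$ in $R_0,\dots,R_k$. On input $x$ it computes
\[R_0=1,\qquad R_j=L_{j,x_j}(R_0,\dots,R_{j-1}),\qquad f(x)=L(R_0,\dots,R_k).\]
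Its \emph{size} is $\sum_j|\Sigma_j|$.
\end{definition}

\begin{definition}[Conflict Matrix]
A \emph{box} is a product $\alpha=\alpha_1\times\dots\times\alpha_k$ of nonempty sets $\alpha_j\subseteq\Sigma_j$ on which $f$ vanishes. A \emph{point} is an input $\beta$ with $f(\beta)\neq0$. A \emph{conflict} is an index $j$ with $\beta_j\notin\alpha_j$. The \emph{conflict matrix} is
\[S(\alpha,\beta)=|\{j:\beta_j\notin\alpha_j\}|-1 .\]
\end{definition}

Given a test, let $X$ and $Y$ be vector spaces with bases $\be_0,\dots,\be_{k+1}$ and $\bg_0,\dots,\bg_{k+1}$. Regard a form $\sum_i\kappa_iR_i$ as the vector $\sum_i\kappa_i\be_i$. In $X\oplus Y$ take the lines
\begin{align*}
d_j&=(\be_j,\bg_j)&&(0\le j\le k+1),\\
l_{j,\sigma}&=(\be_j-L_{j,\sigma},\ \bg_{j+1})&&(1\le j\le k,\ \sigma\in\Sigma_j),\\
p&=(L,\be_{k+1}),\qquad q=(\bg_0,\bg_1).
\end{align*}
Their number is linear in the size of the test. The given parity basis is $B=\{d_0,\dots,d_{k+1}\}$. For $1\le j\le k$, \emph{group} $j$ consists of $d_{j+1}$ and all $l_{j,\sigma}$. For an input $x$ put $B(x)=\{p,q,l_{1,x_1},\dots,l_{k,x_k}\}$.

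\begin{lemma}
\label{lem:bases}
Every parity basis other than $B$ consists of $p$, $q$ and one line from each group. The set $B(x)$ is a parity basis if and only if $f(x)\ne0$.
\end{lemma}
\begin{proof}
A parity basis has $k+2$ vectors in each of $X$ and $Y$, so it contains both or neither of $p$ and $q$. It contains each $\bg_j$ exactly once. Hence it consists of one line from each group, together with either $p,q$ or $d_0,d_1$. Suppose that it contains $d_0,d_1$ and some $l_{j,\sigma}$. Then $d_0,d_1$ and the groups $1,\dots,j$ contribute $j+2$ vectors in the span of $\be_0,\dots,\be_j$, which is impossible. This proves the first claim.

Let $R_0,\dots,R_k$ be the values computed on input $x$, and consider the nonzero functional $\be_i\mapsto R_i$ on the span of $\be_0,\dots,\be_k$. The $k$ vectors $\be_j-L_{j,x_j}$ are independent and lie in its kernel, so they span the kernel. Thus $L$ and $\be_{k+1}$ complete them to a basis of $X$ exactly when $f(x)\ne0$. \qed
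\end{proof}

\begin{lemma}
\label{lem:embed}
If $W_\delta$ has a linear (semidefinite) formulation of size $r$ for this instance, then $S$ has nonnegative rank (psd rank) at most $r+1$.
\end{lemma}
\begin{proof}
For a box $\alpha$ set $w_\alpha(l_{j,\sigma})=1$ if $\sigma\in\alpha_j$, set $w_\alpha(p)=1-k-\delta$, and give all other lines weight $0$. Then $w_\alpha(B)=0$. Any other parity basis contains $p$. It contains at most $k-1$ lines $l_{j,\sigma}$ with $\sigma\in\alpha_j$, since otherwise it would be $B(x)$ for some $x\in\alpha$. Its weight is therefore at most $-\delta$, and $w_\alpha\in W_\delta$. For each point $\beta$ we have
$w_\alpha(B)-w_\alpha(B(\beta))-\delta=S(\alpha,\beta)$.
Now apply Lemma~\ref{lem:factor}. \qed
\end{proof}

\subsection{A hard test}
\label{sec:test}

Fix $\lambda=10^{-15}$. Let $G=(V,E)$ be a simple regular graph of constant degree on $n$ vertices whose normalized adjacency matrix has all nontrivial eigenvalues in $[-\lambda,\lambda]$. Explicit such graphs exist for infinitely many $n$ \cite{lps}. An \emph{arc} is an edge with a direction.

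Let $\Sigma=\{0,1,2\}$. The variables are $x_v\in\Sigma$ for $v\in V$, a counter $y\in\{-1,\dots,2n\}$, and $z_e\in\{\bot,0,1,2,3,4\}$ for $e\in E$. Put
\begin{equation}
\label{eq:test}
f(x,y,z)=\sum_{v\in V}x_v-y+\sum_{e=vv':\ z_e\ne\bot}(z_e-x_v-x_{v'}).
\end{equation}
This is a linear test of size $O(n)$: first compute $R_v=x_vR_0$ and $-yR_0$, then $R_e=0$ or $R_e=z_eR_0-R_v-R_{v'}$, and output the sum. We use only boxes on which \eqref{eq:test} is the integer $0$ and points at which it is the integer $1$. The argument is thus the same for all fields.

Setting $z_e=h$ replaces $x_v+x_{v'}$ by the constant $h$, and this allows a unit to pass from $v$ to $v'$. Fix an arc $e=(v,v')$ and a vector $u\in\Sigma^V$. Let $t=(u_v,u_{v'})$ and $h=u_v+u_{v'}$. Let $t'=(u_v-1,u_{v'}+1)$ if this pair is in $\Sigma^2$, and $t'=t$ otherwise. The arc has eight \emph{states}. Each specifies a box part and a point part for the variables $((x_v,x_{v'}),z_e)$:
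\[
\begin{array}{c|c|c@{\qquad\quad}c|c|c}
\text{state}&\text{box}&\text{point}&\text{state}&\text{box}&\text{point}\\\hline
0&\{t\}\times\{\bot\}&(t,\bot)&4&\Sigma^2\times\{h\}&(t',h)\\
1&\{t\}\times\{\bot,h\}&(t,\bot)&5&\{t'\}\times\{\bot,h\}&(t',h)\\
2&\{t\}\times\{\bot,h\}&(t,h)&6&\{t'\}\times\{\bot,h\}&(t',\bot)\\
3&\Sigma^2\times\{h\}&(t,h)&7&\{t'\}\times\{\bot\}&(t',\bot)
\end{array}
\]
In each state the point part lies in the box part, and the terms of \eqref{eq:test} belonging to $v,v',e$ add up to $h$ throughout the box part. From state $\tau-1$ to state $\tau$, only the box changes if $\tau$ is odd, and only the point changes if $\tau$ is even.

A \emph{context} $C$ is a list of $m$ arcs, each with a \emph{type} $\tau\in\{1,\dots,7\}$. In a random context all arcs and types are independent and uniform. An arc of the list is \emph{isolated} if it shares no vertex with any other entry. Given $C$, toss a fair coin $\xi\in\{0,1\}$ for each arc, and put each isolated arc of type $\tau$ in state $\tau-1+\xi$.

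For $u\in\Sigma^V$ write $|u|=\sum_vu_v$, and define random $\alpha_C(u)$ and $\beta_C(u)$ as follows. On isolated arcs they are given by the table. On all remaining vertices and edges both have $x_v=u_v$ and $z_e=\bot$. The counter is $|u|$ in $\alpha_C(u)$ and $|u|-1$ in $\beta_C(u)$. Thus $\alpha_C(u)$ is a box and $\beta_C(u)$ is a point. The box depends only on the coins of odd type, and the point only on those of even type.

\subsection{Lower bounding the rank}

Suppose that $S(\alpha,\beta)=\sum_{\rho=1}^r\varphi_\rho(\alpha)\psi_\rho(\beta)$ with nonnegative factors. Let $\mu$ be the product of counting measure and area on $\{1,\dots,r\}\times(0,\infty)^2$. With expectations over the coins, define
\begin{align*}
\cA(u)&=\{(\rho,s_1,s_2): s_1<\E\,\varphi_\rho(\alpha_C(u))\},\\
\cB(u)&=\{(\rho,s_1,s_2): s_2<\E\,\psi_\rho(\beta_C(u))\}.
\end{align*}
These sets depend on $C$. By independence, $\mu(\cA(u)\cap\cB(u'))=\E\,S(\alpha_C(u),\beta_C(u'))$. In particular, if $|u'|=|u|+1$ and no arc of $C$ touches $\supp(u'-u)$, then
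\begin{equation}
\label{eq:measure}
\mu(\cA(u)\cap\cB(u'))=|\supp(u'-u)|-1 .
\end{equation}

A \emph{pattern} is a vector $\Delta=\chi^a+\chi^b-\chi^c$ with distinct $a,b,c\in V$. When $u$ and $u+\Delta$ are in $\Sigma^V$, put $\Omega_\Delta(u)=\cA(u)\cap\cB(u+\Delta)$. Each of $a,b,c$ causes at most three conflicts, so $\mu(\Omega_\Delta(u))\le8$ in every context.

A \emph{move} $(u,v,v')$ is \emph{legal} for $\Delta$ if $v,v'$ are distinct vertices outside $\supp\Delta$ and the vectors $u$, $u+\Delta$ and $u-\chi^v+\chi^{v'}$ are all in $\Sigma^V$. Its \emph{cost} is the measure of a symmetric difference:
\[D_\Delta(u,v,v')=\mu\bigl(\Omega_\Delta(u)\,\triangle\,\Omega_\Delta(u-\chi^v+\chi^{v'})\bigr)\le16 .\]
Illegal moves have cost $0$. We first show that moves along edges are cheap.

\begin{lemma}
\label{lem:edge}
Fix $\Delta$ and $u$. For a random context and an independent uniform arc $(v,v')$,
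\[\E\,D_\Delta(u,v,v')\le\eta_0:=40\sqrt{\frac{\ln r}{m+1}}+\frac{160(m+1)}{n}.\]
\end{lemma}
\begin{proof}
We may assume that $u+\Delta\in\Sigma^V$. Add $(v,v')$ to $C$ as arc number $0$, with a uniform type $\tau_0$. This gives a random context $C^+$ with $m+1$ arcs. Call $C^+$ \emph{clean} if none of its arcs touches $\supp\Delta$.

For clean $C^+$, the box $\alpha=\alpha_{C^+}(u)$ and the point $\beta=\beta_{C^+}(u+\Delta)$ satisfy $S(\alpha,\beta)=2$ for all values of the coins. After tossing the coins, draw an index $\rho$ with probability $\varphi_\rho(\alpha)\psi_\rho(\beta)/2$. Let $T_i$ be the $\ell_1$ distance between the laws of $\rho$ given $\xi_i=0$ and given $\xi_i=1$. By Pinsker's inequality and the independence of the coins, the mutual informations satisfy
\[\sum_{i=0}^m T_i^2/8\le\sum_{i=0}^m I(\xi_i;\rho)\le I(\xi_0,\dots,\xi_m;\rho)\le\ln r .\]
Set $T_i=0$ if $C^+$ is not clean. The arcs are exchangeable, so $\E\,T_0\le\sqrt{8\ln r/(m+1)}$.

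Suppose that $C^+$ is clean and arc $0$ is isolated. This event does not depend on the types, and it fails with probability at most $(6(m+1)+4m)/n$. Define $\Omega^j$ in the same way as $\Omega_\Delta(u)$, but with arc $0$ added and held in state $j$. These sets do not depend on $\tau_0$. If the move is legal, then $\Omega^0=\Omega_\Delta(u)$ and $\Omega^7=\Omega_\Delta(u-\chi^v+\chi^{v'})$.

Each $\Omega^j$ consists of one rectangle for each $\rho$. Between consecutive states only one side of the rectangle changes, so the symmetric difference has measure equal to the difference in area. Hence $\mu(\Omega^{\tau_0-1}\triangle\Omega^{\tau_0})=2T_0$. Summing over the seven values of $\tau_0$ gives $\mu(\Omega^0\triangle\Omega^7)\le14\,\E_{\tau_0}T_0$. Take expectations, using $14\sqrt8<40$ and the bound $16$ on the exceptional event. \qed
\end{proof}

Expansion extends this to distant vertices, with no loss that depends on the distance.

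\begin{lemma}
\label{lem:pair}
Fix $\Delta$. For a random context and independent uniform $u\in\Sigma^V$ and $v,v'\in V$, we have $\E\,D_\Delta(u,v,v')\le\eta:=\eta_0+32\lambda$.
\end{lemma}
\begin{proof}
For fixed $v\ne v'$, the substitution $\bar u=u-\chi^v$ matches the legal moves with the vectors $\bar u\in\Sigma^V$ for which $\bar u+\Delta\in\Sigma^V$ and both $v$ and $v'$ lie in
\[J=\{v\notin\supp\Delta:\bar u_v\le1\}.\]
So we may average over $\bar u$ in place of $u$. Fix $C$ and $\bar u$ with $\bar u+\Delta\in\Sigma^V$. Let $F_v\in L^2(\mu)$ be the indicator function of $\Omega_\Delta(\bar u+\chi^v)$ for $v\in J$, and let $F_v=0$ otherwise. The cost of the move is
\begin{equation}
\label{eq:cost}
1_J(v')\|F_v\|^2+1_J(v)\|F_{v'}\|^2-2\langle F_v,F_{v'}\rangle .
\end{equation}
For any two maps $F,F'$ from $V$ to a Hilbert space, the eigenvalue bound implies that the averages of $\langle F_v,F'_{v'}\rangle$ over arcs and over all pairs differ by at most $\lambda\max\|F_v\|\max\|F'_v\|$. Since $\|F_v\|^2\le8$, the two averages of \eqref{eq:cost} differ by at most $(8+8+16)\lambda$. Average over $C$ and $\bar u$, and apply Lemma~\ref{lem:edge}. \qed
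\end{proof}

Next we show that not all moves can be cheap. Mark sixteen distinct vertices
\[a_1,\dots,a_4,\quad b_1,\dots,b_4,\quad c_1,\dots,c_7,\quad o .\]
Let $s\in\Sigma^V$ be $0$ on all $a_i$ and $b_j$, $1$ on all $c_l$, $2$ on $o$, and arbitrary elsewhere. For $1\le i,j\le4$, let $c_{ij}$ be the vertex $c_l$ with $1\le l\le4$ and $l\equiv i+j\pmod 4$. Put $\Delta_{ij}=\chi^{a_i}+\chi^{b_j}-\chi^{c_{ij}}$.

\begin{lemma}
\label{lem:sixteen}
If no arc of $C$ touches a marked vertex, then $\sum D_{\Delta_{ij}}(u,v,v')\ge1/8$. The sum is over all $i,j$, all $u\in\Sigma^V$ that agree with $s$ on the unmarked vertices, and all ordered pairs of distinct marked vertices $v,v'\notin\supp\Delta_{ij}$.
\end{lemma}
\begin{proof}
Let $Z$ be the union of the symmetric differences whose measures appear in the sum. Let $U_{ij}$ be the set of $u\in\Sigma^V$ with $|u|=|s|$ that differ from $s$ only at marked vertices outside $\supp\Delta_{ij}$. Every $u\in U_{ij}$ can be reached from $s$ by legal moves within $U_{ij}$: repeatedly move a unit from a coordinate that is too large to one that is too small. Therefore
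\begin{equation}
\label{eq:closed}
\Omega_{\Delta_{ij}}(s)\setminus Z\ \subseteq\ \cA(u)\cap\cB(u+\Delta_{ij})\qquad\text{for all }u\in U_{ij}.
\end{equation}
Put $s_{ij}=s+\chi^{a_i}+\chi^{b_j}-2\chi^o$ and $X_{ij}=\Omega_{\Delta_{ij}}(s)\setminus(Z\cup\cA(s_{ij}))$.

{\bf The sets are large.} The vector $s+\Delta_{ij}$ differs from $s$ in three places and from $s_{ij}$ in two. By \eqref{eq:measure}, $\mu(X_{ij})\ge2-1-\mu(Z)$.

{\bf They are disjoint.} Suppose that $\omega\in X_{ij}\cap X_{i'j'}$ with $(i,j)\ne(i',j')$. If $i\ne i'$ and $j\ne j'$, then $s_{ij}\in U_{i'j'}$. By \eqref{eq:closed}, $\omega\in\cA(s_{ij})$, contrary to the definition of $X_{ij}$.

If $i=i'$, then $b_j\ne b_{j'}$ and $c_{ij}\ne c_{i'j'}$, so $u=s+\chi^{b_j}-\chi^{c_{ij}}$ is in $U_{i'j'}$. Hence $\omega\in\cA(u)\cap\cB(s+\Delta_{ij})$. These two vectors differ only at $a_i$, so the intersection has measure zero by \eqref{eq:measure}. It is open, and thus empty, a contradiction. The case $j=j'$ is symmetric.

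{\bf They lie in a small set.} Let $s^*=s+\sum_i\chi^{a_i}+\sum_j\chi^{b_j}-\sum_{l=1}^7\chi^{c_l}$. Then $|s^*|=|s|+1$ and $s^*-\Delta_{ij}\in U_{ij}$. By \eqref{eq:closed}, every $X_{ij}$ lies in $\cA(s)\cap\cB(s^*)$, which has measure $14$ by \eqref{eq:measure}.

It follows that $16(1-\mu(Z))\le14$, so $\mu(Z)\ge1/8$. \qed
\end{proof}

\subsection{Putting it together}

\begin{proof}[of Theorem~\ref{thm:lp}]
Let $n$ be large and $m+1=\lfloor10^{-15}n\rfloor$. Choose $C$ at random, choose the sixteen marked vertices independently and uniformly, and choose the unmarked coordinates of $s$ uniformly. With probability at least $1-(120+32m)/n\ge1/2$, the marked vertices are distinct and untouched by $C$. Count the sum in Lemma~\ref{lem:sixteen} as zero when this fails. Its expectation is then at least $1/16$.

There are $16\cdot13\cdot12=2496$ ways to choose $i,j$ and the names of $v,v'$. For each choice, the sum over $u$ has expectation $3^{16}$ times that of a single term with $u$ uniform in $\Sigma^V$. Costs are nonnegative, so for an upper bound we may drop all conditions except that the three vertices of $\Delta_{ij}$ are distinct. Given these three vertices, $v$ and $v'$ are independent and uniform. Lemma~\ref{lem:pair} now yields
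\[1/16\le2496\cdot3^{16}\,\eta,\qquad\text{so}\qquad\eta>5\cdot10^{-13}.\]
On the other hand, $160(m+1)/n+32\lambda<2\cdot10^{-13}$. Hence $40\sqrt{\ln r/(m+1)}>3\cdot10^{-13}$, and the conflict matrix has nonnegative rank $2^{\Omega(n)}$. The instance has $N=O(n)$ lines, so Lemma~\ref{lem:embed} completes the proof. \qed
\end{proof}

\section{Semidefinite Formulations}
\label{sec:sdp}

\begin{theorem}
\label{thm:sdp}
For infinitely many $N$ there is an explicit instance of linear matroid parity over $\F_2$ with $N$ lines and a parity basis $B$ such that, for every $\delta\ge0$, every semidefinite formulation of $W_\delta$ has size $2^{\Omega((N/\log^2N)^{1/3})}$.
\end{theorem}

We apply Lemma~\ref{lem:embed} to a second test, in which all edges can move at once.

\subsection{A test that tolerates noise}

Let $G=(V,E)$ now be a cubic graph on $n$ vertices in which at least $h|U|$ edges leave each set $U$ with $|U|\le n/2$. Explicit infinite families exist for some constant $h>0$ \cite{hlw}. Each edge $e$ has nine variables $y_{e,j}\in\F_2$, indexed by $j\in\Z_9$. Each vertex $v$ has one variable, whose value is a tuple $(x_v,(\tau_{v,e})_{e\ni v})\in\F_2\times\Z_9^3$. Put
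\[f=\sum_{v\in V}\Bigl(x_v+\sum_{e\ni v}\ \sum_{i=-1}^{2}y_{e,\tau_{v,e}+i}\Bigr)\in\F_2 .\]
Once the variable of $v$ is chosen, its term is an affine function of the $y_{e,j}$. So this is a linear test of size $O(n)$, and it has fewer than $15n$ variables.

For $t\in\Z_{18}^E$ and $c\in\F_2^V$, let $\enc(t,c)$ be the input given by
\[y_{e,j}=1\iff t_e-j\in\{0,1,2,3\}\pmod 9,\]
\[\tau_{v,e}=t_e\bmod9,\qquad x_v=c_v+\sum_{e\ni v}t_e\bmod 2 .\]
Let $\alpha(t)$ be the smallest product set that contains $\enc(t',0)$ for all $t'\in t+\{-1,0,1\}^E$.

\begin{lemma}
\label{lem:box}
The set $\alpha(t)$ is a box, and $f(\enc(t,c))=\sum_vc_v$.
\end{lemma}
\begin{proof}
Take any input in $\alpha(t)$. It has $y_{e,t_e-2}=y_{e,t_e-1}=1$ and $y_{e,t_e+2}=y_{e,t_e+3}=0$. The variable of a vertex $v$ comes from some $t'$, which may depend on $v$. Checking the three values of $t'_e-t_e$ gives
\[\sum_{i=-1}^2y_{e,t'_e+i}=y_{e,t_e}+y_{e,t_e+1}+t_e-t'_e+1 .\]
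Since $x_v=\sum_{e\ni v}t'_e$, the term of $v$ equals $\sum_{e\ni v}(y_{e,t_e}+y_{e,t_e+1}+t_e+1)$. Each edge contributes the same amount at both ends, so $f=0$. Finally, passing from $\enc(t,0)$ to $\enc(t,c)$ adds $c_v$ to the term of $v$. \qed
\end{proof}

Fix $c$ with $\sum_vc_v=1$. For $\zeta\in\{0,1\}^E$, let $\mathrm{bad}_v(\zeta)$ be $1$ if $\sum_{e\ni v}\zeta_e\not\equiv c_v\pmod 2$, and $0$ otherwise. Replacing $t$ by $t+9\zeta$ in $\enc(t,c)$ changes only the bits $x_v$. Consequently,
\begin{equation}
\label{eq:gauge}
\enc(t+9\zeta,c)=\enc(t,\mathrm{bad}(\zeta)).
\end{equation}

\subsection{Two analytic lemmas}

Every $\zeta$ has a bad vertex, but squares of low degree cannot detect this \cite{grigoriev}. We need a version of this fact with a bound on the norm of the functional.

\begin{lemma}
\label{lem:functional}
Let $3\le D=o(n)$. For large $n$ there is a linear functional $\cL$ on real functions of $\zeta\in\{0,1\}^E$ such that
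\begin{enumerate}
\item[(a)] $\cL(1)=1$, and $\cL(\mathrm{bad}_v)=0$ for all $v$;
\item[(b)] $\cL(g^2)\ge0$ for every polynomial $g$ of degree at most $D$;
\item[(c)] $|\cL(g)|\le\Lambda\max|g|$ for every $g$, where $\Lambda=e^{O(1+D^2/n)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Coppersmith and Rivlin \cite{cr} proved that a polynomial of degree $d=o(M)$ with absolute value at most $1$ at $0,1,\dots,M$ has absolute value $e^{O(1+d^2/M)}$ on $[0,M]$. Apply this to a polynomial $\phi$ of degree at most $2D/h$ that is bounded by $1$ at the odd integers in $[1,n-1]$. By the extremal property of Chebyshev polynomials, passing from this interval to $0$ costs a further factor $e^{O(D/\sqrt n)}$. So $|\phi(0)|\le\Lambda$. By duality there are reals $\nu_k$, for odd $k\in[1,n-1]$, with $\sum_k|\nu_k|\le\Lambda$ and $\sum_k\nu_k\phi(k)=\phi(0)$ for all $\phi$ of degree at most $2D/h$.

For odd $k$, choose a uniform $k$-set $Z\subseteq V$, and then a uniform $\zeta$ whose set of bad vertices is $Z$. Such $\zeta$ exist because $G$ is connected, and they form a coset of the cycle space. Let $\E_k$ denote the expectation, and put $\cL=\sum_k\nu_k\E_k$. Then (c) holds. So does (a), because $\E_k\,\mathrm{bad}_v=k/n$.

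For $I\subseteq E$ with $|I|\le2D$, let $\omega_I(\zeta)=(-1)^{\sum_{e\in I}\zeta_e}$. If $I$ is not a cut, then $\E_k\,\omega_I=0$. Otherwise its smaller side $U$ has $|U|\le2D/h\le n/6$, and
\[\E_k\,\omega_I=(-1)^{c(U)}\,\E(-1)^{|U\cap Z|}=(-1)^{c(U)}\sum_{j=0}^{|U|}(-2)^j\binom{|U|}{j}\binom kj\Big/\binom nj .\]
This is a polynomial in $k$ of degree $|U|$. Therefore $\cL(\omega_I)=(-1)^{c(U)}$.

Call two sets of at most $D$ edges equivalent if their symmetric difference is a cut. Fix a member $I_0$ of a class, and let $U(I)$ be the smaller side of $I\triangle I_0$. For $I,I'$ in this class, $U(I)\triangle U(I')$ has at most $n/3$ vertices, so it is the smaller side of $I\triangle I'$. Hence $\cL(\omega_I\omega_{I'})=(-1)^{c(U(I))}(-1)^{c(U(I'))}$. The matrix $(\cL(\omega_I\omega_{I'}))$ is thus block diagonal with psd blocks of rank one, which proves (b). \qed
\end{proof}

Now let $\theta$ be uniform on the torus $(\R/2\Z)^E$. For a matrix-valued function $F$ put $T_sF(\theta)=\E\,F(\theta+\xi)$, where the $\xi_e$ are independent centered Gaussians of variance $s$. Write $\|F\|_2^2=\E\|F(\theta)\|_{\mathrm F}^2$ with the Frobenius norm, and let $\|F\|_1$ be the mean trace norm. The operator $T_s$ increases neither norm. It multiplies the character $e^{i\pi k\cdot\theta}$, for $k\in\Z^E$, by $e^{-\pi^2s\|k\|^2/2}$. Call a real symmetric-valued function \emph{$D$-smooth} if it involves only characters with $\|k\|^2\le D$.

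\begin{lemma}
\label{lem:squares}
Let $Q$ be a measurable function on the torus whose values are psd matrices of order $r$ and trace at most $M$. For every integer $K\ge1$ and all $s,D>0$ there are $D$-smooth functions $H_0,\dots,H_{K-1}$ with
\[\Bigl\|T_{Ks}Q-\sum_{j<K}T_{(K-1-j)s}(H_j^2)\Bigr\|_1\le M\bigl(2Ke^{-sD}+\sqrt r\,2^{-K/2}\bigr).\]
\end{lemma}
\begin{proof}
Put $Q_0=Q$. Given $Q_j$, let $F_j=Q_j^{1/2}$ pointwise, and let $Q_{j+1}=T_sQ_j-(T_sF_j)^2$. If $F$ and $F'$ are independent copies of $F_j(\theta+\xi)$, then $Q_{j+1}(\theta)=\frac12\E(F-F')^2$. Thus $Q_{j+1}$ is psd and the recursion is well defined. Also $\|F_j\|_2^2=\E\tr Q_j\le M$.

We have $-F'\preceq F-F'\preceq F$. By the monotonicity of eigenvalues, $\tr(F-F')^4\le\tr F^4+\tr F'^4$. Jensen's inequality gives
\[\|Q_{j+1}\|_2^2\le\tfrac14\E\tr(F-F')^4\le\tfrac12\|Q_j\|_2^2 .\]
Hence $\|Q_K\|_1\le\sqrt r\,2^{-K/2}M$. Unrolling the recursion,
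\[T_{Ks}Q=Q_K+\sum_{j<K}T_{(K-1-j)s}\bigl((T_sF_j)^2\bigr).\]
Let $H_j$ be the part of the Fourier series of $T_sF_j$ with $\|k\|^2\le D$. Then $\|T_sF_j-H_j\|_2\le e^{-sD}\sqrt M$, and both functions have $2$-norm at most $\sqrt M$. By Cauchy--Schwarz, $\|(T_sF_j)^2-H_j^2\|_1\le2Me^{-sD}$. \qed
\end{proof}

\subsection{Putting it together}

\begin{proof}[of Theorem~\ref{thm:sdp}]
Let $S(\alpha,\beta)=\tr(P(\alpha)Q(\beta))$ be a psd factorization of minimum order $r$. We first rescale it, as in \cite{bdp}. By minimality, some convex combination of the $P(\alpha)$ is positive definite. Choose one of maximum determinant, and change basis so that it is the identity. Differentiating the determinant gives $\tr P(\alpha)\le r$. Moreover, $\tr Q(\beta)$ is now an average of entries of $S$, so it is at most $15n$.

For $\theta$ on the torus let $t(\theta)=(\lfloor9\theta_e\rfloor)_e\in\Z_{18}^E$. Write $P(\theta)$ for the factor of the box $\alpha(t(\theta))$, and $Q(\theta)$ for that of the point $\enc(t(\theta),c)$. For a symmetric-valued function $F$ define
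\[\Phi(F)=\cL\bigl(\zeta\mapsto\E_\theta\tr(P(\theta)F(\theta+\zeta))\bigr).\]
By Lemma~\ref{lem:functional}(c), $|\Phi(F)|\le\Lambda r\|F\|_1$. For a small constant $\varepsilon>0$, choose
\[K=\lfloor\varepsilon(n/\ln^2n)^{1/3}\rfloor,\qquad s=\frac1{324K\ln n},\qquad D=\lceil K/s\rceil=o(n).\]

{\bf The noisy factor has negative value.} The function of $\zeta$ that occurs in $\Phi(T_{Ks}Q)$ is the expected number of conflicts between $\alpha(t(\theta))$ and $\enc(t(\theta+\xi)+9\zeta,c)$, minus one. Here $\xi$ has variance $Ks$, so $\Pr[|\xi_e|>1/9]\le2/n^2$.

Charge to each vertex $v$ the conflict in its own variable and half of the conflicts in the variables of its three edges. The charge is at most $15$, and its expectation $g_v(\zeta)$ depends on only three coordinates of $\zeta$. By \eqref{eq:gauge}, the charge is zero if $\mathrm{bad}_v(\zeta)=0$ and $|\xi_e|\le1/9$ for all $e\ni v$. Therefore
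\[90/n^2+15\,\mathrm{bad}_v-g_v\ge0 .\]
A nonnegative function of three bits is the square of a polynomial of degree at most $3$. By Lemma~\ref{lem:functional}(a) and (b), $\cL(g_v)\le90/n^2$. Thus $\Phi(T_{Ks}Q)\le90/n-1\le-1/2$.

{\bf Smooth squares have nonnegative value.} If $\|k\|^2\le D$, then $k$ has at most $D$ odd entries. So for $D$-smooth $H$ and fixed $\theta,\xi$, the entries of $H(\theta+\xi+\zeta)$ are polynomials of degree at most $D$ in $\zeta$. Since
\[\tr\bigl(P(\theta)H(\theta+\xi+\zeta)^2\bigr)=\|P(\theta)^{1/2}H(\theta+\xi+\zeta)\|_{\mathrm F}^2,\]
Lemma~\ref{lem:functional}(b) gives $\Phi(T_{s'}(H^2))\ge0$ for all $s'\ge0$.

Combining these two facts with Lemma~\ref{lem:squares}, we obtain
\[\tfrac12\le\Lambda r\cdot15n\bigl(2Ke^{-K}+\sqrt r\,2^{-K/2}\bigr).\]
We have $D^2/n=O(\varepsilon^3K)$, so $\Lambda=O(2^{K/4})$ if $\varepsilon$ is small enough. It follows that $r=2^{\Omega(K)}$. Since $N=O(n)$, Lemma~\ref{lem:embed} completes the proof. \qed
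\end{proof}

We do not know whether Theorem~\ref{thm:sdp} can be improved to $2^{\Omega(N)}$. Our instances also leave open whether inverse parity has concise formulations for graphic matroids.

\section{Application: Loss functions for structured prediction}
\label{sec:loss}

In large margin learning, the required margin often depends on the competing output \cite{taskar}. For a loss $\ell$, the constraints are $w(B)\ge w(B')+\ell(B')$ for all $B'\ne B$. For matroid intersection, the method of \cite{dkps} covers both the zero/one loss and decomposable losses. We now show that a very small step beyond these losses destroys every concise formulation.

Let $B$ be a common basis of two matroids on $N$ elements, and fix two elements $p,q\notin B$. For $\gamma\ge1$ and a common basis $B'\ne B$, let $\ell_\gamma(B')=\gamma$ if $p,q\in B'$, and $\ell_\gamma(B')=1$ otherwise. Let $W[\gamma]$ be the set of weights that satisfy the constraints for this loss.

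\begin{theorem}[Threshold]
\label{thm:loss}
If $1\le\gamma\le2$, then $W[\gamma]$ always has a linear formulation of size $O(N^3)$. For every $\gamma>2$ and every field, there are instances, each consisting of a linear matroid and a partition matroid, for which linear formulations of $W[\gamma]$ need size $2^{\Omega(N)}$. Over $\F_2$ there are such instances for which semidefinite formulations need size $2^{\Omega((N/\log^2N)^{1/3})}$.
\end{theorem}
\begin{proof}
{\bf Upper bound:} For $1\le\gamma\le2$ we have $\ell_\gamma(B')=\max\{1,\frac\gamma2|B'\cap\{p,q\}|\}$. So $w\in W[\gamma]$ if and only if $w\in W_1$ and $w+\frac\gamma2(\chi^p+\chi^q)\in W_0$. For matroid intersection, every $W_\delta$ has a linear formulation of size $O(N^3)$ \cite[Section 4]{dkps}.

{\bf Lower bound:} Take the pairs $d_j$ and $l_{j,\sigma}$ of a linear test, and regroup the remaining four vectors as $p=(L,\bg_0)$ and $q=(\be_{k+1},\bg_1)$. The first coordinates define a linear matroid, and the second coordinates define a partition matroid. By the proof of Lemma~\ref{lem:bases}, each common basis has one element from each group, and $B$ is the only one that avoids both $p$ and $q$. As before, $B(x)$ is a common basis exactly when $f(x)\ne0$.

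Let $\kappa=(\gamma-2)/(k+1)>0$. For a box $\alpha$, give weight $\kappa$ to the elements $l_{j,\sigma}$ with $\sigma\in\alpha_j$, weight $-1-\kappa k$ to each of $p$ and $q$, and weight $0$ to all others. Call this vector $w_\alpha$. A common basis containing exactly one of $p,q$ has weight at most $-1$. One containing both has at most $k-1$ elements of weight $\kappa$, so its weight is at most
\[-2-2\kappa k+\kappa(k-1)=-\gamma .\]
Hence $w_\alpha\in W[\gamma]$. For every point $\beta$,
\[w_\alpha(B)-w_\alpha(B(\beta))-\gamma=\kappa\,S(\alpha,\beta).\]
The claims follow from Lemma~\ref{lem:factor} and the bounds on the ranks of the two conflict matrices in Sections~\ref{sec:parity} and~\ref{sec:sdp}. \qed
\end{proof}

The threshold is exactly the value beyond which two mistakes together cost more than the sum of their separate costs.

\end{document}
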